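# Sharp Welfare and Computational Frontiers for Unanimous Coalitions of Neural Subagents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kondor and Ngo model a neural network as a logarithmic pool of subagents, and show that with three or more outcomes every subagent can strictly gain in log-score welfare. We determine how large these gains can be, and how large they must be before a gaining coalition can be found efficiently. For $n$ agents and $m$ outcomes we characterize all attainable vectors of positive gains. The supremum of the common gain is $W(\lfloor (n-1)(m-1)/n\rfloor/e)=\log m-\log\log m-O(1)$, where $W$ is the Lambert function. We then locate a sharp computational threshold at $\log m-3\log\log m$. If some coalition gives every member $\log m-c\log\log m$ with $c<3$, a polynomial-time algorithm finds a coalition that gives every member $(1-o(1))\log m$. If $c>3$, then under the randomized Exponential Time Hypothesis no polynomial-time algorithm can distinguish such a family of agents from one in which every coalition harms a member. For common gain $(1-\varepsilon)\log m$ the distinction is NP-hard.

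## 1 Introduction

Suppose that we have opened up a large language model and come away with a list of candidate personas, each a distribution over the next token. We would like to know whether some of them can act as one coherent agent. This requires a rule for combining the personas and a reason for each of them to stay in the combination.

Lee, Kondor and Ngo (2025) supply both. Personas combine by averaging their logits, which is the logarithmic opinion pool. Each persona values an outcome by the log-probability it assigns to it. A composition is *strictly unanimous* if every member prefers sampling from the pool to sampling from itself. They prove that strict unanimity is impossible with two outcomes and possible with more, by a construction whose gains have order $\varepsilon\log(1/\varepsilon)$ for a small parameter $\varepsilon$. They also exhibit agents that reweighting cannot reconcile.

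These results invite two improvements. One could look for compositions with much larger gains. One could also look for a test that separates compatible families of personas from incompatible ones, at least when the available gains are large. We determine the limit of the first improvement exactly, and the limit of the second up to $o(\log\log m)$ nats. The two limits are close: an efficient test exists only for gains within about $2\log\log m$ of the largest possible. Earlier work is discussed in Appendix A.

### 1.1 Summary of Contributions

Our upper and lower bounds match, both for welfare and for computation.

- **Exact welfare frontier:** We characterize the attainable vectors of positive gains for every number of agents, every number of outcomes and every choice of positive weights.
- **Discovery near the frontier:** If a coalition has common gain $\log m-c\log\log m$ with $c<3$, we find a nearly optimal coalition in polynomial time.
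- **Matching lower bound:** Under the randomized Exponential Time Hypothesis, the constant $3$ is optimal. For each $c>3$, the infimum of the exponents $b$ for which time $\exp((\log m)^b)$ suffices is exactly $c-2$.
- **Hardness of reweighting:** It is NP-hard to distinguish families in which all agents can gain $(1-\varepsilon)\log m$ from families in which no two can break even. The same construction shows that suppressing a misaligned event by reweighting personas is NP-hard.

## 2 Modeling Setup

We use the model of Lee et al. (2025). The outcome set $\mathcal O$ has $m\ge2$ elements, logarithms are natural, and $L:=\log m$. An *agent* is a strictly positive distribution $P_i\propto e^{\theta_i}$ on $\mathcal O$, with logits $\theta_i$.

**Definition 1 (Pool and welfare gap).** For nonnegative weights $\beta_1,\dots,\beta_n$ summing to one, the logarithmic pool is $P_\beta\propto\prod_iP_i^{\beta_i}\propto\exp(\sum_i\beta_i\theta_i)$. The welfare gap, or gain, of agent $i$ under a distribution $P$ is $\Delta_i(P):=\mathbb E_P[\log P_i]-\mathbb E_{P_i}[\log P_i]$.

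Writing $H$ for Shannon entropy, we have the equivalent forms

$$
\Delta_i(P)=\mathbb E_P[\theta_i]-\mathbb E_{P_i}[\theta_i]=H(P_i)-\mathbb E_P[-\log P_i]=H(P_i)-H(P)-\mathrm{KL}(P\|P_i).\tag{1}
$$

**Definition 2 (Coalition and margin).** A *coalition* is a weight vector $\beta$ with at least two positive entries. Its *members* are the agents of positive weight, and its *margin* is the least value of $\Delta_i(P_\beta)$ among its members. A family of agents is *incompatible* if every coalition has negative margin.

Thus a coalition is strictly unanimous exactly when its margin is positive. In computational statements, the input is the full $n\times m$ table of rational logits. The *randomized Exponential Time Hypothesis* (rETH) is used in the following form: no bounded-error randomized algorithm decides 3SAT on $\nu$ clauses in time $2^{o(\nu)}$. This follows from the usual form, stated for variables, by sparsification (Impagliazzo et al., 2001). All proofs are in the appendices.

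## 3 The Exact Welfare Frontier

For $\gamma>0$, define

$$k(\gamma):=\lfloor\gamma e^{\gamma+1}\rfloor+1.$$

We show that an agent can gain $\gamma$ only if the pool lowers its probability on at least $k(\gamma)$ outcomes other than the pool's mode. However, no outcome can be lowered for all agents at once. These two counting constraints turn out to be the only ones.

**Theorem 3 (Attainable gains).** *Fix $m,n\ge2$ and positive weights $\beta$, and let $\gamma_1,\dots,\gamma_n>0$. There exist agents with $\Delta_i(P_\beta)=\gamma_i$ for all $i$ if and only if*

$$\max_i k(\gamma_i)\le m-1\qquad\text{and}\qquad\sum_{i=1}^nk(\gamma_i)\le(n-1)(m-1).$$

Let $W$ denote the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

**Corollary 4 (Largest margin).** *For any fixed positive weights, the supremum of the margin over $n$ agents on $m$ outcomes is*

$$\Gamma(m,n)=W\!\left(\frac1e\left\lfloor\frac{(n-1)(m-1)}n\right\rfloor\right).$$

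*It is not attained for $m\ge3$. As $m\to\infty$, uniformly in $n$,*

$$\Gamma(m,n)=L-\log L-1+\log(1-1/n)+o(1).$$

**Interpretation.** The formula gives $\Gamma(2,n)=0$ and $\Gamma(3,n)=W(1/e)\approx0.278$ for every $n$. The impossibility and existence theorems of Lee et al. therefore correspond to its first two values. The upper bound uses only the inequality $P(o)\ge\min_iP_i(o)$. Consequently no pooling rule with this property, including any normalized power mean of order at most one, can exceed the frontier of the logarithmic pool.

## 4 The Computational Frontier

We now fix the agents and search for a coalition among them. The search is tractable when a coalition close to the welfare frontier exists.

**Theorem 5 (Finding a coalition).** *Fix $b\ge1$ and $c<b+2$. There is a deterministic algorithm with running time $\exp(L^b)\cdot\mathrm{poly}(\text{input size})$ that has the following guarantee for all sufficiently large $m$. If the input family has a coalition of margin at least $L-c\log L$, the algorithm returns a coalition of margin $(1-o(1))L$. The $o(1)$ term depends only on $m$, $b$ and $c$.*

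The algorithm guesses a small set of outcomes that are likely under the unknown pool. It then fits weights to that set by a penalized maximum-likelihood program. The program is convex, and its optimality conditions control every member's welfare at once.

Our main lower bound shows that the condition on $c$ is sharp. Beyond it, one cannot even find a coalition whose members all break even.

**Theorem 6 (Matching lower bound).** *Fix $b\ge1$ and $c>b+2$, and assume rETH. No bounded-error randomized algorithm with running time $\exp(L^b)\cdot\mathrm{poly}(\text{input size})$ distinguishes between the following cases:*

1. *some coalition, with equal weights on its members, has margin at least $L-c\log L$;*
2. *the family is incompatible.*

*This holds even when the logits are integers, and both their magnitudes and the number of agents are polylogarithmic in $m$.*

Since $\exp(L)=m$, the case $b=1$ places the threshold for polynomial time at $\log m-3\log\log m$.

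**Interpretation.** The constant $3$ has three sources, which we describe informally. By (1), a margin of $L-c\log L$ leaves $c\log L$ nats to cover the entropy of the pool and its divergence from a member. The divergence costs at least about $\log L$, so the pool has at most about $L^{c-1}$ likely outcomes. The outcomes that a member strongly dislikes have pooled mass at most about $1/L$, so guessing a $1/L$ share of the likely outcomes suffices to outweigh them. This leaves $L^{c-2}$ outcomes to guess, and polynomial time allows about $L$ of them.

### 4.1 Reweighting a Whole Family

Lee et al. ask whether positive weights can make an entire given family unanimous. For this question we obtain NP-hardness with an asymptotically maximal margin.

**Theorem 7 (Compatibility is NP-hard).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following cases:*

1. *some strictly positive weights give $\Delta_i(P_\beta)\ge(1-\varepsilon)L$ for every agent $i$;*
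2. *for all weights and all $i\ne j$, we have $\Delta_i(P_\beta)+\Delta_j(P_\beta)<0$.*

In their analysis of the Waluigi effect, Lee et al. express the best first-order suppression of a misaligned event through an orthogonal projection, which is easy to compute. Unless $\mathrm P=\mathrm{NP}$, this formula has no efficiently computable counterpart over the whole weight simplex, even approximately.

**Corollary 8 (Suppression beyond first order).** *Fix $\varepsilon\in(0,1/2)$. Given agents and an event $A\subseteq\mathcal O$, it is NP-hard to distinguish whether some weights give $P_\beta(A)\le\varepsilon$ or all weights give $P_\beta(A)\ge1-\varepsilon$.*

**Scope of the results.** Theorems 3 and 5 are unconditional. The hardness results concern worst-case families whose agents assign very small probabilities to some outcomes. They do not show that personas from a particular trained model are hard to analyze. The sharp threshold concerns coalitions that may omit agents. We leave open the exact second-order threshold when every agent must participate.

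## 5 Conclusion

Unanimous logarithmic pools can give every member $\log m-\log\log m-O(1)$ nats, and Theorem 3 lists exactly which positive gains occur. Under rETH, efficient discovery stops at $\log m-3\log\log m$. Below that level, a family can contain a coalition with nearly maximal gains and still be indistinguishable, in polynomial time, from an incompatible family. A generally applicable method for finding unanimous subagents must therefore use structure beyond what this model assumes.

## Impact Statement

This work is mathematical and involves no data or deployed system. It suggests one caution for model auditing: an efficient search that finds no mutually beneficial coalition of personas need not certify that none exists.

## Appendix A: Extended Introduction

**Related Work.** The closest work is Lee et al. (2025). The model and identity (1) are theirs. So is the idea of agents that share one outcome and veto one another's alternatives, which Appendix B optimizes. We know of no earlier upper bound on the margin for $m\ge3$ beyond the bound $\log m$ implied by (1), and of no earlier complexity result for their notion of unanimity.

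Logarithmic pooling is classical (Genest and Zidek, 1986). Pools are usually judged by their likelihood on external data (Neyman and Roughgarden, 2022; Razafindralambo et al., 2026), and fitting the weights of a logarithmic pool to that objective is a convex problem. Hardness results are known for other notions of aggregation and stability, including expert aggregation (Tang and Zhang, 2026) and individual rationality in constrained hedonic games (Fioravantes et al., 2026). Enumerating small uniform distributions is a technique of Lipton et al. (2003), developed for optimization over the simplex by Cheng et al. (2015). Their distributions approximate an optimal solution, whereas ours need only be dominated by a multiple of the unknown pool.

The proof of Theorem 6 borrows three standard devices. Representing a verifier by its accepting views is due to Feige et al. (1996). Sampling repeated tests follows Zuckerman (1996). Combining almost-linear PCPs with a reduction of subexponential size follows Chalermsook et al. (2013); see also Bansal et al. (2017). The new part is the encoding by agents, in particular the *guards*, which stop a coalition from concentrating on a few tests.

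**Summary of Appendices.** Appendix B proves the welfare frontier. Appendix C gives the algorithm, and Appendix D the matching lower bound. Appendix E proves NP-hardness. Auxiliary notation is local to each appendix.

## Appendix B: Attainable Welfare Gaps

For an integer $k\ge1$ and $u\in(0,1)$, let

$$g_k(u):=u\log\frac{k(1-u)}u.$$

With $y=u/(1-u)$ we have $g_k'(u)=\log(k/y)-1-y$. This derivative decreases and vanishes at $y=W(k/e)$, where $g_k(u)=u(1+y)=y$. Hence $\max g_k=W(k/e)$. Also $g_k(u)\to0$ as $u\to0$. Finally, for $\gamma>0$,

$$\gamma<W(k/e)\iff\gamma e^{\gamma+1}<k\iff k(\gamma)\le k.\tag{2}$$

**Lemma 9 (A gain requires many lowered outcomes).** *Let $o^*$ be a most likely outcome of a distribution $P$, and let $A_i:=\{o\ne o^*:P_i(o)>P(o)\}$. If $\Delta_i(P)>0$, then $A_i\neq\varnothing$ and $\Delta_i(P)<W(|A_i|/e)$.*

*Proof.* Since $P_i\ne P$, we may define $z:=\max\{P_i(o):P_i(o)<P(o)\}$. Put $d_o:=P_i(o)-P(o)$. As $\sum_od_o=0$,

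$$\Delta_i(P)=\sum_od_o\log\frac z{P_i(o)}.$$

A term with $d_o<0$ is nonpositive by the choice of $z$. If $d_{o^*}>0$, then $P_i(o^*)>P(o^*)>z$, so the term of $o^*$ is negative. Thus only outcomes of $A_i$ can contribute positively, and $A_i\ne\varnothing$.

Let $u:=\sum_{o\in A_i}d_o$. The outcome defining $z$ lies outside $A_i$, so $z\le1-P_i(A_i)<1-u$. Using $P_i(o)\ge d_o$ and then Jensen's inequality,

$$\Delta_i(P)\le\sum_{o\in A_i}d_o\log\frac z{d_o}\le u\log\frac{z|A_i|}u<g_{|A_i|}(u)\le W(|A_i|/e).\qquad\square$$

**Proof of Theorem 3.** *Necessity.* Let $P=P_\beta$. By the arithmetic–geometric mean inequality, the normalizing constant $\sum_o\prod_iP_i(o)^{\beta_i}$ is at most one. Hence $P(o)\ge\min_iP_i(o)$ for every $o$. Each of the $m-1$ outcomes other than $o^*$ therefore belongs to at most $n-1$ of the sets $A_i$. Lemma 9 and (2) give $k(\gamma_i)\le|A_i|$, and both conditions follow.

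*Sufficiency.* Write $k_i=k(\gamma_i)$ and fix an outcome $o^*$. The integers $m-1-k_i$ are nonnegative and sum to at least $m-1$. We can thus choose sets $A_i\subseteq\mathcal O\setminus\{o^*\}$ of sizes $k_i$ with empty common intersection. By (2), we can choose $0<u_i^-<u_i^+<1$ such that

$$g_{k_i}(u_i^-)<\gamma_i<g_{k_i}(u_i^+).$$

For $u$ in the box $\prod_i[u_i^-,u_i^+]$ and small $\eta>0$, define

$$P_i(o)\propto\begin{cases}1-u_i,&o=o^*,\\ u_i/k_i,&o\in A_i,\\ \eta,&\text{otherwise.}\end{cases}$$

Every $o\ne o^*$ receives weight $\eta$ from some agent, so $P_\beta(o)=O(\eta^{\min_j\beta_j})$. All log-probabilities of the agents are $O(\log(1/\eta))$ in magnitude. Therefore, uniformly on the box as $\eta\to0$,

$$\Delta_i(P_\beta)\to\log(1-u_i)-(1-u_i)\log(1-u_i)-u_i\log\frac{u_i}{k_i}=g_{k_i}(u_i).$$

For small fixed $\eta$, the continuous function $\Delta_i-\gamma_i$ is thus negative on the face $u_i=u_i^-$ and positive on the face $u_i=u_i^+$. The Poincaré–Miranda theorem states that $n$ continuous functions with these signs on opposite faces of an $n$-dimensional box have a common zero. This zero gives the required agents. $\square$

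**Proof of Corollary 4.** The function $k(\cdot)$ is nondecreasing. By Theorem 3, a margin of at least $\gamma>0$ is attainable exactly when $nk(\gamma)\le(n-1)(m-1)$. By (2), this means $\gamma<\Gamma(m,n)$. Identical agents have margin zero, which settles $m=2$. The expansion follows from $W(x)=\log x-\log\log x+o(1)$. $\square$

## Appendix C: Finding a Coalition near the Frontier

Throughout this appendix, $m$ is large in terms of $b$ and $c$. Increasing $c$ weakens the hypothesis of Theorem 5, so we may assume $c=b+2-4\delta$ with $0<\delta\le1/4$. Put

$$t:=c\log L,\qquad\eta:=\frac\delta{2b+2},\qquad\lambda:=\frac\delta2,\qquad l_i:=\log P_i.$$

Let $\beta^*$ be a coalition of margin at least $L-t$, with pool $P^*$. By (1), each of its members satisfies

$$H(P_i)\ge L-t,\qquad\mathbb E_{P^*}[-l_i]\le t.\tag{3}$$

Fix one member $a$.

### C.1 A Small Set of Likely Outcomes

**Lemma 10 (Dominated target).** *There is a nonempty set $S\subseteq\{o:P_a(o)\ge L^{-c/\eta}\}$ with $|S|\le\lceil L^{b-\delta}\rceil$ whose uniform distribution $U$ satisfies $U\le L^{1-\delta}P^*$ pointwise.*

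*Proof.* We first bound the entropy of $P^*$. Let $G:=\{o:l_a(o)\ge-L/2\}$, so that $|G|\le e^{L/2}$. Markov's inequality and (3) give $P^*(G)\ge1-2t/L$. Moreover,

$$L-t\le H(P_a)\le\log2+P_a(G)\frac L2+(1-P_a(G))L,$$

so $P_a(G)\le2(t+1)/L$. Coarse-graining to $G$ and its complement yields

$$\mathrm{KL}(P^*\|P_a)\ge P^*(G)\log\frac1{P_a(G)}-\log2\ge(1-o(1))\log L.$$

By (3), $H(P^*)+\mathrm{KL}(P^*\|P_a)\le t$. Hence $H(P^*)\le(b+1-3\delta)\log L$.

Apply Markov's inequality to $-\log P^*$. The outcomes with $P^*(o)\ge L^{-(b+1-2\delta)}$ have $P^*$-mass at least $\delta/(b+1-2\delta)\ge2\eta$. By (3), the outcomes with $P_a(o)<L^{-c/\eta}$ have $P^*$-mass at most $\eta$. Thus

$$S_0:=\{o:P^*(o)\ge L^{-(b+1-2\delta)},\ P_a(o)\ge L^{-c/\eta}\}$$

has $P^*$-mass at least $\eta$.

List the $P^*$-probabilities in $S_0$ as $p_1\ge p_2\ge\cdots$, and let $j_0:=\lceil L^{b-\delta}\rceil$. If $|S_0|\ge j_0$, then $j_0p_{j_0}\ge L^{\delta-1}$. Otherwise, $\eta\le\sum_jp_j\le(1+\log j_0)\max_jjp_j$, so some $j<j_0$ has $jp_j\ge L^{\delta-1}$. In either case some $j\le j_0$ satisfies $1/j\le L^{1-\delta}p_j$. Take $S$ to be the first $j$ outcomes. $\square$

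### C.2 A Convex Program That Protects Every Member

Given $a$ and $S$, define the eligible agents and the tail outcomes by

$$J:=\{i:H(P_i)\ge L-t,\ \mathbb E_U[-l_i]\le tL^{1-\delta}\},\qquad B:=\{o:l_a(o)<-L^{1-\delta/4}\}.$$

Let $\omega$ equal $L$ on $B$ and $1$ elsewhere. For weights $\beta$ on $J$, consider

$$f(\beta):=(1+\lambda)\mathrm{KL}(U\|P_\beta)+\log\mathbb E_{P_\beta}[\omega].$$

With $l_\beta:=\sum_i\beta_il_i$, this is

$$f(\beta)=\lambda\log\sum_oe^{l_\beta(o)}+\log\sum_o\omega(o)e^{l_\beta(o)}-(1+\lambda)\big(\mathbb E_U[l_\beta]+\log|S|\big),\tag{4}$$

which defines a smooth convex function on $\mathbb R^J$.

**Lemma 11 (Approximate optimality implies unanimity).** *Let $S$ be as in Lemma 10. Suppose that weights $\beta$ on $J$ satisfy*

$$\partial_if(\beta)\ge\sum_{j\in J}\beta_j\,\partial_jf(\beta)-1\qquad\text{for all }i\in J.\tag{5}$$

*Then $\Delta_i(P_\beta)\ge L-O(tL^{1-\delta/4})$ for every $i\in J$.*

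*Proof.* Write $P=P_\beta$. We bound the two subtracted terms in the last form of (1).

*Entropy.* By (3) and Lemma 10, every member of $\beta^*$ lies in $J$. Convexity and (5) therefore give $f(\beta)\le f(\beta^*)+1$. Lemma 10 gives $\mathrm{KL}(U\|P^*)\le(1-\delta)\log L$, and Markov's inequality gives $P^*(B)\le tL^{\delta/4-1}$. Since $(1+\lambda)(1-\delta)\le1-\delta/2$,

$$\log\mathbb E_P[\omega]\le f(\beta)\le(1-\delta/2)\log L+\log(2tL^{\delta/4})+1.$$

As $\mathbb E_P[\omega]\ge LP(B)$, we obtain $P(B)\le2etL^{-\delta/4}$. At most $\exp(L^{1-\delta/4})$ outcomes lie outside $B$, so

$$H(P)\le\log2+L^{1-\delta/4}+LP(B)=O(tL^{1-\delta/4}).$$

*Divergence.* Let $Q:=\omega P/\mathbb E_P[\omega]$, and note that $Q\le LP$. Differentiating (4),

$$\partial_if(\beta)=\lambda\mathbb E_P[l_i]+\mathbb E_Q[l_i]-(1+\lambda)\mathbb E_U[l_i].$$

The weighted average of these derivatives is the same expression with $l_\beta$ in place of $l_i$. Its three coefficients sum to zero, so we may replace $l_\beta$ by $\log P$. Condition (5) becomes

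$$\lambda\,\mathrm{KL}(P\|P_i)\le\mathbb E_Q\Big[\log\frac{P_i}P\Big]+(1+\lambda)\mathbb E_U[\log P-l_i]+1.$$

By Jensen's inequality, the first term on the right is at most $\log\sum_oQ(o)P_i(o)/P(o)\le\log L$. The second is at most $2tL^{1-\delta}$, because $\log P\le0$ and $i\in J$. Thus $\mathrm{KL}(P\|P_i)=O(tL^{1-\delta})$.

Finally, $H(P_i)\ge L-t$ for $i\in J$, and (1) completes the proof. $\square$

**Proof of Theorem 5.** Enumerate every agent $a$ and every nonempty set $S$ of at most $\lceil L^{b-\delta}\rceil$ outcomes with $P_a(o)\ge L^{-c/\eta}$. Each agent has at most $L^{c/\eta}$ such outcomes. The number of guesses is therefore at most

$$n\exp\big(O(L^{b-\delta}\log L)\big)\le n\exp(L^b).$$

For each guess with $J\neq\varnothing$, we compute weights satisfying (5) as follows. Let $\rho\ge1$ be an integer of polynomial bit length bounding all $|l_i(o)|$. Along the segment from $\beta$ to the $i$th vertex of the simplex, the second derivative of $f$ is $\lambda$ times a variance of $l_i-l_\beta$ plus another such variance. It is thus at most $2\rho^2$. If (5) fails at $i$, a step of size $1/(2\rho^2)$ lowers $f$ by more than $1/(4\rho^2)$.

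Any point within $1/(4\rho^2)$ of the minimum value therefore satisfies (5). The ellipsoid method finds such a rational point in polynomial time (Grötschel et al., 1988). The thresholds defining the candidate outcomes, $J$ and $B$ need only be tested to within one nat, retaining borderline candidates and agents. This changes the estimates above by constant factors.

Among the computed weight vectors, return one that maximizes the least gain on its support, evaluated to accuracy one. By Lemmas 10 and 11, this gain is $L-O(L^{1-\delta/4}\log L)$. It is positive, so the support contains at least two agents. $\square$

## Appendix D: The Matching Lower Bound

### D.1 Sampled Tests

We use one external theorem. It combines the almost-linear PCP of Moshkovitz and Raz (2010) with the test of Samorodnitsky and Trevisan (2000); see Chalermsook et al. (2013, Theorem 4.2). The inequality between $F$ and $s$ says that the amortized free-bit complexity is arbitrarily small.

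**Theorem 12 (Almost-linear PCP with few accepting views).** *For every $\xi>0$ there are integers $q,F\ge1$ and a rational $s\in(0,1/8]$ with $2F\le(4s)^{-\xi}$ for which the following holds. A 3CNF formula with $\nu$ clauses, $\nu$ sufficiently large, can be mapped in polynomial time to a list of $T\le\nu^{1+\xi}$ tests on Boolean variables. Each test reads at most $q$ variables and accepts at most $F$ assignments to them. If the formula is satisfiable, some assignment passes at least $T/2$ tests. Otherwise, every assignment passes at most $sT$ tests.*

Choose $\xi>0$ so that $c':=b(1+\xi)^2+2+\xi<c$. All estimates below are for large $\nu$. By repeating the list, assume $T\ge\nu$. Give each test exactly $q$ *slots* holding its variables, with repetition if needed, and discard variables that no test reads. Set

$$\Lambda:=\big\lceil\nu^{1/(b(1+\xi))}\big\rceil,\qquad\text{so that}\qquad\Lambda^b=o(\nu),\quad T\le\Lambda^{b(1+\xi)^2}.$$

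Let $r$ be the least positive integer with $(4s)^r\le1/(16q\Lambda)$, and put

$$\kappa:=8qT\Lambda,\qquad N:=2^{r+1}\kappa.$$

These choices give

$$N(2s)^r\le T,\qquad(2F)^r\le(4s)^{-\xi r}=O(\Lambda^\xi).\tag{6}$$

Sample $N$ independent uniform $r$-tuples of tests, treating repeated samples as distinct. A *view* of a tuple selects an accepted assignment for each of its $r$ tests, so a tuple has at most $F^r$ views. A partial assignment *permits* a tuple if some view of the tuple contradicts none of its assigned values. It is *nearly complete* if at most $sT$ slots hold unassigned variables.

**Lemma 13 (Sampling).** *The following holds with probability $1-o(1)$. If the formula is satisfiable, some total assignment permits at least $\kappa$ tuples. If it is unsatisfiable, every nearly complete partial assignment permits at most $4qT$ tuples.*

*Proof.* In the satisfiable case, fix an assignment passing at least half of the tests. The number of tuples it permits is binomial with mean at least $N2^{-r}=2\kappa$. Chebyshev's inequality gives the claim.

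In the unsatisfiable case, fix a nearly complete partial assignment and any completion of it. At most $sT$ tests read an unassigned variable, and at most $sT$ tests accept the completion. A permitted tuple uses only tests of these two kinds. By (6), the number $X$ of permitted tuples is binomial with mean at most $T$. Hence $\mathbb E[2^X]\le e^T$ and $\Pr[X>4qT]\le e^T16^{-qT}$. There are at most $3^{qT}$ partial assignments, so the total failure probability is at most $(3e/16)^{qT}=o(1)$. $\square$

### D.2 The Agents

There is a *literal agent* $(x,z)$ for each variable $x$ and each $z\in\{0,1\}$, and a *guard* for each tuple. Thus $N\le n\le N+2qT$. Put

$$C:=\lceil24q/s\rceil,\qquad D:=CNF^r,\qquad M:=24n\Lambda^2.$$

Choose a multiple $K$ of $N$ with $\Lambda De^\Lambda\le K\le2\Lambda De^\Lambda$. It is also a multiple of $qT$. The outcomes are of three kinds.

- *Shared outcomes:* one for each tuple and each view of that tuple.
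- *Background outcomes:* a block of $K/(qT)$ outcomes for each slot, and a block of $K/N$ outcomes for each tuple, making $2K$ in total.
- *Private outcomes:* $D$ for each agent.

The logits are as follows. We say that an agent *vetoes* an outcome when it assigns it logit $-M$.

| Agent | Shared outcomes | Background outcomes | Private outcomes |
|---|---|---|---|
| Literal $(x,z)$ | $-M$ if the view assigns $1-z$ to $x$ in some test; otherwise $\Lambda$ | $-M$ on blocks of slots holding $x$; otherwise $0$ | $\Lambda$ on its own; otherwise $-M$ |
| Guard of $\tau$ | $\Lambda-\kappa$ on views of $\tau$; otherwise $\Lambda$ | $-M$ on the block of $\tau$; otherwise $0$ | $\Lambda$ on its own; otherwise $-M$ |

All logits are integers in $[-M,\Lambda]$. The numbers $n$, $D$ and $M$ are polynomial in $\Lambda$, and $2K\le m\le3K$. By (6), $\Lambda D=O((2F)^rT\Lambda^2)=O(\Lambda^{c'})$. Therefore

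$$\Lambda\le L\le\Lambda+c'\log\Lambda+O(1).\tag{7}$$

**Lemma 14 (Standalone welfare).** *Every agent satisfies $1/12\le\mathbb E_{P_i}[\theta_i]\le2$.*

*Proof.* The expectation is $\sum_o\theta_i(o)e^{\theta_i(o)}$ divided by $\sum_oe^{\theta_i(o)}$. Each agent has between $D$ and $2D$ outcomes of logit $\Lambda$, and between $K$ and $2K$ of logit zero. It has at most $F^r$ outcomes of logit $\Lambda-\kappa<0$, and it vetoes the rest. The negative logits thus contribute at most $F^r+1$ in absolute value to either sum. It follows that the numerator lies in $[K/4,2K]$ and the denominator in $[K,3K]$. $\square$

Given a coalition, call an outcome *dead* if some member vetoes it, and *live* otherwise. Every private outcome is dead, since a coalition has at least two members. In the next two lemmas we assume the conclusion of Lemma 13.

**Lemma 15 (Completeness).** *If the formula is satisfiable, an equally weighted coalition has margin at least $L-c\log L$.*

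*Proof.* Take all guards, together with the literal agents that are true under the assignment of Lemma 13. Every background outcome is dead. The live outcomes consist of exactly one view of each permitted tuple, so there are at least $\kappa$ of them.

If the coalition has $n'\ge N$ members, all live outcomes have the same pooled logit $\Lambda-\kappa/n'\ge0$. Dead outcomes have pooled logit at most $\Lambda-M/n$. Their total probability is therefore at most $me^{\Lambda-24\Lambda^2}=o(1/M)$.

A literal member assigns logit $\Lambda$ to every live outcome. A guard does the same, apart from a penalty of $\kappa$ on at most one live outcome, whose probability is at most $1/\kappa$. Thus every member has $\mathbb E_{P_\beta}[\theta_i]\ge\Lambda-1-o(1)$. By (1) and Lemma 14 the margin is at least $\Lambda-4$. This is at least $L-c\log L$ by (7), because $c'<c$. $\square$

**Lemma 16 (Soundness).** *If the formula is unsatisfiable, the family is incompatible.*

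*Proof.* Suppose that a coalition $\beta$ with pool $P$ has nonnegative margin. By Lemma 14, every member satisfies

$$\mathbb E_P[\theta_i]\ge1/12.\tag{8}$$

*Step 1: live shared outcomes have noticeable mass.* All logits are at most $\Lambda$. By (8), the outcomes vetoed by any one member have probability at most $\Lambda/M$. Dead outcomes therefore have total probability at most $n\Lambda/M=1/(24\Lambda)$, and they contribute at most $1/24$ to any member's expected logit. Live background outcomes contribute zero.

Let $p$ be the probability of the live shared outcomes. Then $1/12\le\Lambda p+1/24$, so

$$p\ge\frac1{24\Lambda}.\tag{9}$$

*Step 2: few tuples have a live view.* Let $Y:=\sum_o\exp(\sum_i\beta_i\theta_i(o))$. Each live background outcome contributes exactly one to $Y$, and each shared outcome contributes at most $e^\Lambda$. Our parameters satisfy

$$NF^re^\Lambda\le\frac K{C\Lambda}.\tag{10}$$

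Hence $p\le K/(C\Lambda Y)$, and (9) gives $Y\le24K/C\le sK/q$.

For each variable that has a literal agent in the coalition, assign it the value of one such agent. Leave the other variables unassigned. A slot holding an unassigned variable has an entirely live block, which contributes $K/(qT)$ to $Y$. There are thus at most $sT$ such slots, and the partial assignment is nearly complete. It permits every tuple with a live view. By Lemma 13, at most $4qT$ tuples have a live view.

*Step 3: unguarded tuples carry little mass.* Suppose that $u$ guards are absent from the coalition. Their blocks are live, so $Y\ge uK/N$. By (9), (10) and $C\ge48$, the views of their tuples have total probability at most

$$\frac{uF^re^\Lambda}Y\le\frac{NF^re^\Lambda}K\le\frac1{C\Lambda}\le\frac p2.$$

*Step 4: some guard loses.* By Steps 2 and 3, some tuple whose guard is a member has live views of total probability at least $p/(8qT)$. That guard's expected logit is at most

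$$\Lambda p-\kappa\frac p{8qT}+\frac1{24}=\frac1{24}.$$

This contradicts (8). $\square$

**Proof of Theorem 6.** The table of logits can be written in time $e^{O(\Lambda)}$. By (7), the number of agents and the magnitudes of the logits are polylogarithmic in $m$. Suppose that an algorithm as in the theorem existed. By Lemmas 13, 15 and 16, running it on this table would decide satisfiability with bounded error. Since $b\ge1$, the total time would be $\exp(O(\Lambda^b))=2^{o(\nu)}$, contradicting rETH. $\square$

## Appendix E: NP-Hardness for the Whole Family

**Proof of Theorem 7.** Fix an integer $R\ge15/\varepsilon$, and write $\alpha(G)$ for the independence number of a graph $G=(V,E)$ with $N$ vertices. By the PCP theorem, there are rationals $0<s_0<c_0<1$ for which it is NP-hard to distinguish $\alpha(G)\ge c_0N$ from $\alpha(G)\le s_0N$ (Feige et al., 1996; Arora et al., 1998).

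Both $N$ and $\alpha$ are multiplicative under lexicographic products. Taking a fixed power gives a constant $\mu\in(0,1)$ for which it is NP-hard to distinguish

$$\alpha(G)\ge\mu N\qquad\text{from}\qquad\alpha(G)\le h:=\lfloor\mu N/R^2\rfloor.$$

We may assume that $N$ is large and $|E|\ge2N$. Indeed, a graph with fewer edges has $\alpha(G)\ge N/5>h$ by Turán's bound, so its case is decided immediately.

*Construction.* Put

$$M:=5N\lceil\log_2N\rceil,\qquad\Lambda:=\Big\lceil\frac{RM}{\mu N}\Big\rceil,\qquad B:=h+|E|,$$

and choose an integer $K\in[Re^\Lambda,(R+1)e^\Lambda]$. There is one agent per vertex, and the outcomes are of three kinds.

- Each vertex has one *shared* outcome. Agent $v$ assigns logit $\Lambda-M$ to the outcome of $v$, and $\Lambda$ to the others.
- There are $B$ *background* blocks of $K$ outcomes: one per edge, and $h$ free blocks. Agent $v$ assigns $-M$ to the blocks of edges incident to $v$, and $0$ to the others.
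- Each agent has $4B$ *private* outcomes. It assigns $\Lambda$ to its own and $-M$ to those of other agents.

Since $5R\log N\le\Lambda=O(\log N)$, the construction has polynomial size, and

$$L\le\Lambda+2\log N+O(1)\le(1+1/R)\Lambda.$$

Each agent has between $4B$ and $5B$ outcomes of logit $\Lambda$, and between $BK/2$ and $BK$ of logit zero. Its negative logits contribute $o(1)$ to both $\sum_oe^{\theta_v(o)}$ and $\sum_o\theta_v(o)e^{\theta_v(o)}$. The first sum therefore lies in $[RBe^\Lambda/2,\,2RBe^\Lambda]$, and the second in $[3B\Lambda e^\Lambda,\,5B\Lambda e^\Lambda]$. Thus

$$\Lambda/R<\mathbb E_{P_v}[\theta_v]\le10\Lambda/R.\tag{11}$$

*Completeness.* Let $I$ be an independent set of size at least $\mu N$, and take $\beta$ uniform on $V\setminus I$. This set covers at least $2N$ edges, so its weights lie in $[1/N,1/2]$. We estimate the unnormalized pooled masses $\exp(\sum_v\beta_v\theta_v(o))$.

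- The shared outcome of each vertex in $I$ has mass $e^\Lambda$.
- The free blocks have total mass $hK\le(2/R)|I|e^\Lambda$.
- Every other shared outcome has mass at most $e^\Lambda N^{-5}$, and each edge block has mass at most $KN^{-5}$.
- Each private outcome has mass at most $e^{(\Lambda-M)/2}$.

The outcomes in the last two items have total probability $O(N^{-4})=o(1/M)$. The shared outcomes of $I$ thus have total probability at least $1-2/R-o(1/M)$, and each has probability at most $1/|I|$. For every $v\in V$,

$$\mathbb E_{P_\beta}[\theta_v]\ge(1-2/R)\Lambda-M/|I|-o(1)\ge(1-3/R)\Lambda-o(1).$$

By (11), every gain exceeds $(1-14/R)\Lambda\ge(1-15/R)L\ge(1-\varepsilon)L$. By continuity, this remains true after a small perturbation that makes all weights positive.

*Soundness.* Suppose $\alpha(G)\le h$. Take any weights and set $x_v:=e^{-M\beta_v}\in(0,1]$. We use the standard inequality (see Abello et al., 2001)

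$$\sum_vx_v-\sum_{uv\in E}x_ux_v\le\alpha(G).$$

To see it, select each vertex independently with probability $x_v$, delete an endpoint of each selected edge, and take expectations.

The shared outcomes have unnormalized mass $e^\Lambda\sum_vx_v$. The background has mass

$$K\Big(h+\sum_{uv\in E}x_ux_v\Big)\ge Re^\Lambda\sum_vx_v.$$

The shared outcomes therefore have probability at most $1/R$. For $u\ne v$, the function $\theta_u+\theta_v$ is at most $2\Lambda$ on shared outcomes. It is nonpositive elsewhere, because $M\ge\Lambda$. By (11),

$$\mathbb E_{P_\beta}[\theta_u+\theta_v]\le2\Lambda/R<\mathbb E_{P_u}[\theta_u]+\mathbb E_{P_v}[\theta_v].$$

This says that $\Delta_u(P_\beta)+\Delta_v(P_\beta)<0$. $\square$

**Proof of Corollary 8.** In the same construction, let $A$ consist of all outcomes that are not shared. The completeness argument gives weights with $P_\beta(A)\le3/R\le\varepsilon$. The soundness argument gives $P_\beta(A)\ge1-1/R\ge1-\varepsilon$ for all weights. $\square$
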